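# Recognizing Valid Decompositions for Undirected Graphical Model Selection Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undirected graphical model selection (UGMS) asks for the graph $G^*$ of a Markov random field. When a supergraph $H$ of $G^*$ is known, the junction tree framework of Vats and Nowak splits this task into subproblems over subsets of the vertices. This paper asks which other families of subsets could be used. We call a family *valid* if separate samples from its members recover $G^*$ with a sample size that may depend on the dimension and on the weakest edge, but not on the other parameters. We consider Gaussian models with a vector at each vertex and prove three results. First, no algorithm decides whether a given family is valid for a given $H$. This holds even when $H$ is triangle-free and every pair of vertices is observed together. The proof converts a two-player game into a family that is invalid exactly when the game has a perfect quantum strategy. Second, for scalar variables the corresponding question about one edge is decidable but coNP-hard. Third, if only the size of the subsets is limited, junction trees give the exact answer, provided that a separate tree is chosen for each edge.

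## 1. Introduction

In an undirected graphical model, the coordinates of a random vector $X$ are attached to the vertices of a graph $G^*$, and missing edges record conditional independence. UGMS is the recovery of $G^*$ from observations of $X$. Vats and Nowak (2013) assume that a graph $H\supseteq G^*$ is known. From a junction tree of $H$ they compute vertex subsets $\overline R$ and solve one subproblem on each. The correctness of a subproblem depends only on the marginal distribution of its subset. Junction trees are one source of such subsets, and one would like to know all the others.

> **The question of this paper:** *Given $H$ and a family $\mathcal A$ of vertex subsets, can one tell whether UGMS decomposes into subproblems over the members of $\mathcal A$?*

We call the members of $\mathcal A$ *windows*. Each window receives its own sample, since a common sample would allow the full vector to be reassembled. The samples may be combined in any way. We ask for the kind of guarantee that full observations provide, namely a sample size that does not depend on the condition number.

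### 1.1 Overview of the Results

**Arbitrary windows:** Our main result, Theorem 7, shows that validity is undecidable. Moreover, no system of finitely checkable certificates covers all valid families. In particular, no effective generalization of junction trees or region graphs is complete.

**Scalar variables:** Undecidability requires vectors of unrestricted dimension at the vertices. With one variable per vertex, the same construction shows that it is coNP-hard to decide whether a given edge can be learned (Corollary 8).

**Windows of bounded size:** An edge can be learned from the windows of size at most $k$ if and only if $H$ has a junction tree in which every cluster *containing that edge* has at most $k$ vertices (Theorem 5). This threshold can be far below both the treewidth and $|\overline R|$.

### 1.2 Related Work

Misra et al. (2020) learn sparse Gaussian graphical models from full observations with no dependence on the condition number. Vinci et al. (2019) and Zheng and Allen (2022) study observations of overlapping subsets. The former show that the graph is identifiable if each edge is observed, and both give finite-sample guarantees under further conditions on the parameters. Korhonen et al. (2024) determine how large the conditioning sets must be when a graph is learned from an independence oracle. Models with a vector at each vertex are studied by Kolar et al. (2014). We know of no earlier work on deciding whether given windows permit a uniform guarantee.

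Our source of undecidability is a theorem of Slofstra (2019). Undecidability is also known for quantum logic (Fritz, 2021) and for the implication of discrete conditional independence statements (Li, 2023). A recent preprint (arXiv:2612.51166) uses games to show that Gaussian network capacity is uncomputable. In our problem, the only constraint on the distribution is an ordinary undirected Markov property, and the distribution is identifiable.

Several devices in the proofs are borrowed.

1. The auxiliary questions in Algorithm 1 combine the paradox of Hardy (1993) with the three-box paradox of Aharonov and Vaidman (1991).
2. Lemma 9 copies variables along connected sets, as Kelner et al. (2021) do for graph minors.
3. Lemma 10 is a rooted form of the duality theorem of Seymour and Thomas (1993), proved by the method of Mazoit (2013).
4. Appendix F uses a standard way of forcing measurements to commute; see Ito et al. (2009).

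### 1.3 Paper Organization

- Section 2 defines valid decompositions.
- Section 3 treats junction trees and windows of bounded size.
- Section 4 converts games into graphs and windows.
- Section 5 states the main theorem and discusses its consequences.
- Section 6 lists open problems, and the appendices contain the proofs.

## 2. Preliminaries

Sections 2.1 and 2.2 fix notation. Section 2.3 defines the problem and reduces it to a comparison of pairs of models.

### 2.1 Graph Theoretic Concepts

Let $H$ have vertex set $V$, with $|V|=p$.

- A *junction tree* of $H$ is a tree whose nodes, called clusters, are subsets of $V$. Every vertex and every edge lies in a cluster, and the clusters containing any one vertex form a subtree. The intersections of adjacent clusters are the *separators*.
- The *marginal graph* $H^m[U]$ has vertex set $U$. It joins two vertices if $H$ has a path between them with no interior vertex in $U$.
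- Two vertex sets *touch* if they intersect or are joined by an edge.

### 2.2 Gaussian Graphical Models

Each vertex $v$ carries a vector $X_v\in\mathbb R^d$, and $X\sim\mathcal N(0,\Sigma)$ with $\Theta=\Sigma^{-1}$. Let $\mathcal M_d(H)$ be the set of positive definite $\Theta$ whose block $\Theta_{uv}$ vanishes for all distinct nonadjacent $u,v$. The graph $G^*$ consists of the pairs $u\ne v$ with $\Theta_{uv}\ne0$. The strength of an edge is its partial canonical correlation
$$\rho_{uv}(\Theta)=\|\Theta_{uu}^{-1/2}\Theta_{uv}\Theta_{vv}^{-1/2}\|_{\rm op}.$$
Let $\mathcal M_{d,\kappa}(H)$ contain the models in which every edge of $G^*$ has strength at least $\kappa$.

Unmarked matrix norms are Frobenius norms, and $\Sigma_A$ is the covariance of $X_A$. We compare two models on $A$ by
$$\Delta_A(\Theta,\Theta')^2=\|\Sigma_A^{-1/2}(\Sigma_A-\Sigma'_A)(\Sigma'_A)^{-1/2}\|^2=\sum_i(\lambda_i+\lambda_i^{-1}-2),\tag{1}$$
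where the $\lambda_i$ are the eigenvalues of $\Sigma_A^{-1}\Sigma'_A$. This is twice the sum of the two Kullback–Leibler divergences between the marginals. It therefore increases with $A$ and is invariant under a common invertible linear map of $X_A$.

Appending the same independent Gaussian model to both models changes no $\Delta_A$. Each strength becomes the larger of the strengths in the two parts. Our constructions may thus use unequal dimensions, which we pad with independent standard normal coordinates.

### 2.3 Valid Decompositions

**Definition 1 (Valid decomposition).** Suppose that we receive $n$ observations of $X_A$ for each $A\in\mathcal A$, all independent. The family $\mathcal A$ is *valid* for $H$ if, for all $d\ge1$ and $\kappa,\delta>0$, there are an $n$ and an estimator that returns $G^*$ with probability at least $1-\delta$ throughout $\mathcal M_{d,\kappa}(H)$.

**Definition 2 (Resolved edge).** The family $\mathcal A$ *resolves* the edge $ab$ *in dimension* $d$ if, for every $\kappa>0$,
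$$\inf\Big\{\max_{A\in\mathcal A}\Delta_A(\Theta,\Theta'):\ \Theta,\Theta'\in\mathcal M_d(H),\ \Theta_{ab}=0,\ \rho_{ab}(\Theta')\ge\kappa\Big\}>0.\tag{2}$$
It *resolves* $ab$ if it does so in every dimension.

**Proposition 3.** *A family is valid if and only if it resolves every edge of $H$. If the infimum in (2) is zero for some $\kappa\le1/2$, then there is a $d'$ for which no sample size gives worst-case error below $1/2$ on the models in $\mathcal M_{d',\kappa}(H)$ with graph $H$ or $H-ab$. This remains true if the windows are chosen from $\mathcal A$ adaptively.*

**Proof.** See Appendix A. ∎

## 3. Decompositions from Junction Trees

This section gives a sufficient condition for an edge to be resolved. The condition is also necessary when the only restriction on windows is their size.

**Proposition 4.** *Suppose that, in some junction tree of $H$, every cluster containing both $a$ and $b$ lies in a window. Then $\mathcal A$ resolves the edge $ab$.*

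**Proof.** See Appendix A. ∎

The sets $\overline R$ of Vats and Nowak include all the clusters, so they form a valid family. Let $\omega(ab)$ be the minimum, over junction trees of $H$, of the largest size of a cluster containing both $a$ and $b$.

**Theorem 5.** *The family of all windows of size at most $k$ resolves $ab$ if and only if $k\ge\omega(ab)$. It is therefore valid if and only if $k\ge\omega(ab)$ for every edge $ab$ of $H$.*

**Proof.** See Appendix C. ∎

**Remark (Size of the subproblems).** If $H$ consists of $p-2$ triangles sharing the edge $ab$, then $\omega(ab)=3$, while the set $\overline R$ used for this edge is all of $V$. If $H$ has maximum degree three, then $\omega(ab)\le4$ for every edge, although the treewidth can be of order $p$.

## 4. From Games to Graphs

Section 4.1 recalls the undecidable problem that we start from. Section 4.2 gives the reduction.

### 4.1 Two-Player Games

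In a *game* $\Gamma$, each of two players has a finite nonempty list of questions. We identify a question with its finite nonempty set $O$ of answers, and take these sets to be disjoint. Some pairs $(o,o')$, where $o$ is an answer of player 1 and $o'$ is an answer of player 2, are declared *losing*.

A *perfect strategy* consists of a nonzero matrix $\psi\in\mathbb R^{m_1\times m_2}$ and, for every answer $o$ of player $\sigma$, an orthogonal projection $M_o$ on $\mathbb R^{m_\sigma}$. They must satisfy
$$\sum_{o\in O}M_o=I\ \text{ for every question }O,\qquad M_o\psi M_{o'}=0\ \text{ for every losing pair.}$$
This is a perfect finite-dimensional quantum strategy, with the shared state written as a matrix. Real matrices lose no generality, because each complex entry can be replaced by its real $2\times2$ representation.

**Theorem 6 (Slofstra, 2019, Corollary 1.4).** *It is undecidable whether a game has a perfect strategy.*

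### 4.2 Description of the Construction

**Algorithm 1: Constructing $(H,\mathcal A)$ from $\Gamma$**

1. Give player 1 two more questions, $\{r_1,r_2,r_3\}$ and $\{s_1,s_2,s_3\}$. Give player 2 one more, $\{t_1,t_2\}$. Call $\{r_1,r_2,r_3\}$ and $\{t_1,t_2\}$ the *anchors* of the two players.
2. Let $W$ consist of two vertices $a,b$ and the following disjoint *cells*:
   - a *question cell* $O\times\{1,2,3\}$ for each question $O$;
   - a *link cell* $\{\ell^-_{\sigma ij},\ell^+_{\sigma ij}\}$ for each player $\sigma$ and all $i,j\in\{1,2,3\}$.

   The vertex $(o,i)$ has *label* $o$, and $a,b$ are their own labels.
3. Declare the following pairs of distinct vertices to *conflict*:
   - two vertices in the same cell;
   - two vertices whose labels form a losing pair or one of the pairs
   $$r_1s_1,\quad r_2t_1,\quad s_2t_1,\quad ar_3,\quad as_3,\quad at_2,\quad br_1,\quad br_3;\tag{3}$$
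   - $\ell^-_{\sigma ij}$ and $(o,i)$, when $o$ belongs to the anchor of player $\sigma$;
   - $\ell^+_{\sigma ij}$ and $(o,j)$, when $o$ belongs to any other question of player $\sigma$.
4. Let $F$ be the graph on $W$ that joins all pairs that do not conflict. Obtain $H$ by subdividing each edge $uv\ne ab$ of $F$ with a new vertex $m_{uv}$.
5. For $u\in W\setminus\{a,b\}$, let $D_u$ consist of $u$ and its neighbors in $H$. For each cell $C$, put the window $A_C=V\setminus\bigcup_{u\in C}D_u$ in $\mathcal A$.

The graph $H$ is triangle-free. Each vertex is missing from at most two windows, and there are more than eighteen windows. Hence any three vertices lie in a common window.

The connection with games arises when two Gaussian models are compared. The normalized difference of their precision matrices acts as the shared state, and each model supplies the projections of one party. Agreement of the models outside a cell means that *at least one* party answers the question posed by that cell.

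This alone does not encode a game, since one party could answer everything. The link cells force all questions of a given player to be answered by the same party. The conflicts (3) ensure that the models can disagree on $ab$ only if the two players are played by different parties.

## 5. Theoretical Analysis of the Construction

**Theorem 7.** *Let Algorithm 1 produce $(H,\mathcal A)$ from $\Gamma$.*

1. *If $\Gamma$ has no perfect strategy, then $\mathcal A$ is valid for $H$.*
2. *If $\Gamma$ has a perfect strategy, then for some $d$, every estimator has worst-case error at least $1/2$ on $\mathcal M_{d,1/16}(H)$ at every sample size. This holds even if $G^*$ is known to be $H$ or $H-ab$.*

*Consequently, it is undecidable whether a family of windows is valid for a graph.*

**Proof.** See Appendices D and E. The last statement follows from Theorem 6. ∎

**Remark (No complete system of certificates).** For fixed $d$, Definition 2 is a first-order sentence about real numbers, so it is decidable (Tarski, 1951). By Proposition 3, the invalid pairs $(H,\mathcal A)$ can therefore be enumerated. By Theorem 7, the valid pairs cannot. Every sound system of finitely checkable certificates thus misses some valid family. It also follows that no computable function of $p$ bounds the first dimension in which an invalid family fails to resolve an edge.

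**Remark (Role of the condition number).** The windows in Algorithm 1 cover every pair of vertices, so they identify $\Sigma$. Under a known bound on the condition number, one can estimate $\Sigma$ entrywise and invert it. With full observations no such bound is needed, by Proposition 4 with a single cluster. What cannot be decided is whether a decomposition preserves this guarantee.

**Corollary 8.** *Deciding whether a family resolves a given edge in dimension one is coNP-hard.*

**Proof.** See Appendix F. ∎

## 6. Summary and Future Work

Junction trees determine how small the subproblems of UGMS can be, but no algorithm recognizes all the families of subproblems that suffice. Three questions remain open.

- The lower bound in Theorem 5 uses vectors of large dimension, and we do not know the exact threshold for scalar variables.
- The windows in Theorem 7 are large, and validity may be decidable when their size is bounded by a constant.
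- Corollary 8 does not determine the exact complexity of the scalar problem.

## Appendix A. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Suppose that every edge is resolved. Fix $d$ and $\kappa$, and let $\gamma>0$ be a lower bound for (2) over all edges. Choose $\lambda>1$ with $dp(\lambda^2+\lambda^{-2}-2)<\gamma^2$. Say that a model in $\mathcal M_d(H)$ *fits* if the sample covariances satisfy
$$\lambda^{-1}\Sigma_A\preceq\widehat\Sigma_A\preceq\lambda\Sigma_A\qquad\text{for all }A\in\mathcal A.$$
The law of $\Sigma_A^{-1/2}\widehat\Sigma_A\Sigma_A^{-1/2}$ does not depend on the true model. Hence the true model fits with probability tending to one uniformly.

Declare $ab$ absent exactly when some fitting model has $\Theta_{ab}=0$. By (1), two fitting models have $\Delta_A<\gamma$ on every window. All decisions are therefore correct whenever the true model fits.

Conversely, suppose that the infimum in (2) is zero. We may assume $\kappa\le1/2$. Take a sequence of pairs with $\max_A\Delta_A\to0$. For each edge $uv\ne ab$, append to both models an independent pair of coordinates, placed at $u$ and $v$, with correlation $1/2$. The models now lie in a fixed class $\mathcal M_{d',\kappa}(H)$ and have graphs $H-ab$ and $H$.

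By the chain rule, the divergence between the laws of $N$ adaptively chosen window observations is at most $N\max_A\Delta_A^2/2$. This tends to zero. By Pinsker's inequality, the sum of the two error probabilities of any estimator has limit inferior at least one. ∎

**Proof of Proposition 4.** The density is the product of the cluster marginals divided by the product of the separator marginals (Lauritzen, 1996). Hence
$$\Theta_{ab}=\sum_B\pm(\Sigma_B^{-1})_{ab},$$
where $B$ ranges over the clusters (sign $+$) and separators (sign $-$) that contain both $a$ and $b$. Each such $B$ lies in a window.

Suppose that $\max_A\Delta_A(\Theta,\Theta')\le\epsilon$. Put $K'=(\Sigma'_B)^{-1}$ and $E=K'-\Sigma_B^{-1}$. By (1), $-\eta K'\preceq E\preceq\eta K'$ for some $\eta=\eta(\epsilon)$ tending to zero with $\epsilon$. Since $K'$ is a Schur complement of $\Theta'$, we have $K'_{aa}\preceq\Theta'_{aa}$ and $K'_{bb}\preceq\Theta'_{bb}$. It follows that
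$$\|(\Theta'_{aa})^{-1/2}E_{ab}(\Theta'_{bb})^{-1/2}\|_{\rm op}\le\eta.$$
If $\Theta_{ab}=0$, summing over $B$ bounds $\rho_{ab}(\Theta')$ by a fixed multiple of $\eta$. This proves (2). ∎

## Appendix B. Copying Variables Along Connected Sets

**Lemma 9.** *Let $ab$ be an edge of $H$. Let $(D_i)_{i\in I}$ be nonempty connected vertex sets, where $a,b\in I$, $D_a=\{a\}$, $D_b=\{b\}$, and the other sets avoid $a$ and $b$. Let $K,K'$ be precision matrices for vectors $(Z_i)_{i\in I}$, whose $(i,j)$ blocks vanish unless $D_i$ and $D_j$ touch.*

*For large $L$ there are $\Theta_L,\Theta'_L\in\mathcal M_d(H)$ in which $ab$ has the same strength as in $K$ and $K'$, respectively, and such that for every $A\subseteq V$,*
$$\lim_{L\to\infty}\Delta_A(\Theta_L,\Theta'_L)=\Delta_{I(A)}(K,K'),\qquad I(A)=\{i:D_i\cap A\ne\emptyset\}.$$
*Here $d$ depends only on the sets and on the dimensions of the $Z_i$.*

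**Proof.** Give each $v\in D_i$ a vector $y_{i,v}$ of the same dimension as $Z_i$. For each touching pair, including $i=j$, choose equal or adjacent vertices $v_{ij}\in D_i$ and $v_{ji}\in D_j$. Define
$$y^\top\Theta_Ly=\sum_{i,j}y_{i,v_{ij}}^\top K_{ij}\,y_{j,v_{ji}}+L^2\sum_i\sum_{uv\in E(H[D_i])}|y_{i,u}-y_{i,v}|^2,$$
where the first sum is over touching pairs. Define $\Theta'_L$ from $K'$ in the same way. These matrices respect $H$, and their blocks on $\{a,b\}$ are those of $K$ and $K'$.

Fix $A$. Choose a root $v_i\in D_i$, lying in $A$ whenever $i\in I(A)$. Change variables to $z_i=y_{i,v_i}$ and $w_{i,v}=L(y_{i,v}-z_i)$ for $v\ne v_i$. As $L\to\infty$, the two quadratic forms converge to
$$z^\top Kz+w^\top\Lambda w\qquad\text{and}\qquad z^\top K'z+w^\top\Lambda w.$$
The matrix $\Lambda$ is positive definite because each $D_i$ is connected. Thus $\Theta_L$ and $\Theta'_L$ are positive definite for large $L$.

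A common invertible linear map takes $X_A$ to the $z_i$ with $i\in I(A)$ together with the $w_{i,v}$ with $v\in A$. In the limit, the $w$ coordinates are independent of $z$ and have the same law in both models. Continuity of (1) completes the proof. ∎

## Appendix C. Proof of Theorem 5

Sufficiency is Proposition 4. For necessity we need the following lemma.

**Lemma 10.** *If $k<\omega(ab)$, there is a family $\mathcal B$ of pairwise touching connected subsets of $V\setminus\{a,b\}$, each touching both $\{a\}$ and $\{b\}$, such that every set of at most $k$ vertices that contains $a$ and $b$ is disjoint from some member of $\mathcal B$.*

**Proof.** For $k<2$, take the empty family. Otherwise put $G=H-\{a,b\}$. Call $U\subseteq V(G)$ *thin* if $G^m[U]$ has a junction tree with clusters of size at most $k-2$. Call a connected set of $G$ *linking* if it touches both $\{a\}$ and $\{b\}$.

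For every thin $U$, some component of $G-U$ is linking. If not, add $a,b$ to each cluster of the junction tree of $G^m[U]$. The neighbors in $G$ of a component $D$ form a clique of $G^m[U]$, so they lie in a cluster. Attach to that cluster a leaf consisting of $D$ and its neighbors in $H$. No such leaf contains both $a$ and $b$, so the resulting junction tree gives $\omega(ab)\le k$, a contradiction.

Let $\mathcal B$ be a minimal family of linking sets that is closed under connected supersets in $G$ and contains a component of $G-U$ for every thin $U$. Sets of size at most $k-2$ are thin, so it remains to show that the members of $\mathcal B$ touch.

Suppose that $D_1,D_2\in\mathcal B$ do not touch. We may take both to be inclusion-minimal in $\mathcal B$. By minimality of the family, there are thin sets $U_1,U_2$ such that $D_i$ is the only component of $G-U_i$ in $\mathcal B$.

Let $S$ be a smallest set outside $D_1\cup D_2$ that separates them. Let $V_1$ be the component of $G-S$ containing $D_1$, and let $V_2=V(G)\setminus(S\cup V_1)$. Put
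$$U=S\cup(U_1\cap V_2)\cup(U_2\cap V_1).$$
Let $G_i$ be the subgraph of $G^m[U]$ induced on $U\cap(V_i\cup S)$, with $S$ completed to a clique.

By Menger's theorem there are disjoint paths $L_s\subseteq V_1\cup\{s\}$, one for each $s\in S$, from $s$ to a neighbor of $D_1$. The neighbors of $D_1$ form a clique of $G^m[U_1]$. The sets $L_s\cap U_1$ are therefore nonempty, connected and pairwise adjacent in $G^m[U_1]$.

Contracting these sets shows that $G_2$ is a minor of $G^m[U_1]$. Indeed, an edge of $G_2$ with an end in $V_2$ comes from a path with interior in $V_2\setminus U_1$. If its other end is $s\in S$, we continue along $L_s$ to the first vertex of $U_1$. Symmetrically, $G_1$ is a minor of $G^m[U_2]$.

Taking minors and gluing along a clique do not increase treewidth. Since $G^m[U]\subseteq G_1\cup G_2$, the set $U$ is thin. However, for $i=1$ or $i=2$, each component of $G-U$ lies in a component of $G-U_i$ other than $D_i$. None of them belongs to $\mathcal B$, a contradiction. ∎

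Now let $k<\omega(ab)$ and take $\mathcal B$ from the lemma. Let $Z_B$, $B\in\mathcal B$, be independent $\mathcal N(0,t^2)$ variables. Independently, let $(\xi,Z_b)$ be a centered Gaussian pair with unit variances, and set $Z_a=\xi-\sum_BZ_B$. Give the pair correlation $0$ in the first model and $1/2$ in the second. The strength of $ab$ is then $0$ and $1/2$, respectively.

If $Z_a$ or $Z_b$ is omitted, the two laws agree. If some $Z_{B_0}$ is omitted, the remaining variables are linearly equivalent to the other $Z_B$ together with the pair $(\xi-Z_{B_0},Z_b)$, which is independent of them. This pair has the same variances in both models, and its correlation tends to zero as $t\to\infty$.

Apply Lemma 9 to the sets $\{a\}$, $\{b\}$ and the members of $\mathcal B$. Every window of size at most $k$ misses one of these sets. The infimum in (2) is therefore zero for $\kappa=1/2$. ∎

## Appendix D. Proof of Theorem 7, Part 1

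By Proposition 3, it suffices to show that every edge is resolved. Each edge other than $ab$ has the form $u\,m_{uv}$. The clusters $\{u,m_{uv},v\}$ and $V\setminus\{m_{uv}\}$ form a junction tree, and the first lies in a window. Proposition 4 applies to these edges.

For $ab$, marginalize out the pairwise nonadjacent vertices $m_{uv}$. Each one subtracts from the precision matrix a positive semidefinite matrix supported on $\{u,v\}$. The marginal on $W$ thus lies in $\mathcal M_d(F)$. Its $(a,b)$ block is unchanged, and $\rho_{ab}$ does not decrease. Since $W\setminus C\subseteq A_C$, it suffices to prove that **the windows $W\setminus C$ resolve $ab$ in $F$.**

Fix $\Theta,\Theta'\in\mathcal M_d(F)$ and put
$$\epsilon=\max_C\Delta_{W\setminus C}(\Theta,\Theta'),\qquad f=\Theta^{-1/2}(\Theta'-\Theta)(\Theta')^{-1/2}.$$
For $U\subseteq W$, let $P_U$ and $Q_U$ be the orthogonal projections onto the spans of the columns indexed by $U$ in $\Theta^{1/2}$ and $(\Theta')^{1/2}$, respectively.

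Write $Y\approx Z$ if $\|Y-Z\|\le c\epsilon$. Throughout, $c$ denotes constants that depend only on $\Gamma$ and $d$. In particular, they do not depend on $\|f\|$, which may be arbitrarily large.

**Lemma 11.** *For all vertices $u,v$ and every proper subset $U\subset W$,*
$$\|P_ufQ_v\|=\|\Theta_{uu}^{-1/2}(\Theta'-\Theta)_{uv}(\Theta'_{vv})^{-1/2}\|,\qquad\|(I-P_U)f(I-Q_U)\|=\Delta_{W\setminus U}.$$
*If $u$ and $v$ conflict, then $P_uP_v=Q_uQ_v=P_ufQ_v=0$.*

**Proof.** The columns of $(\Theta^{1/2})_{\cdot u}\Theta_{uu}^{-1/2}$ form an orthonormal basis of the range of $P_u$. With $A=W\setminus U$, the columns of $(\Sigma^{1/2})_{\cdot A}\Sigma_A^{-1/2}$ form an orthonormal basis of the range of $I-P_U$. The same holds for $Q$ with primed matrices. The claims now follow from
$$\Theta^{1/2}f(\Theta')^{1/2}=\Theta'-\Theta,\qquad\Sigma^{1/2}f(\Sigma')^{1/2}=\Sigma-\Sigma',$$
and from $\Theta_{uv}=\Theta'_{uv}=0$ for conflicting vertices. ∎

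For each cell $C$ we obtain $P_C=\sum_{u\in C}P_u$, $Q_C=\sum_{u\in C}Q_u$, and
$$f\approx P_Cf+fQ_C-P_CfQ_C=\sum_{u\in C}g_u,\qquad g_u:=P_uf+fQ_u-P_ufQ_u.\tag{4}$$
If $v$ conflicts with $u$, then $P_vg_u=g_uQ_v=0$. Relation (4) and the conflict relations are preserved by the exchange $(f,P,Q)\mapsto(f^\top,Q,P)$, which we call *symmetry*.

**Lemma 12.** *If two cells satisfy $P_CfQ_{C'}\approx0$ and $P_{C'}fQ_C\approx0$, then*
$$P_Cf\approx P_{C'}f,\qquad fQ_C\approx fQ_{C'},\qquad f\approx P_Cf+fQ_C.$$

**Proof.** Put $\xi=(P_C-P_{C'})f$, $\zeta=f(Q_C-Q_{C'})$, and
$$q=\|P_CfQ_C\|^2+\|P_{C'}fQ_{C'}\|^2.$$
Subtracting (4) for the two cells gives $\xi+\zeta\approx P_CfQ_C-P_{C'}fQ_{C'}$. Hence
$$\|\xi+\zeta\|^2\le(\sqrt{2q}+c\epsilon)^2\le3q+c\epsilon^2.$$
For orthogonal projections $P,Q$ we have $\langle Pf,fQ\rangle=\|PfQ\|^2$. The hypothesis therefore gives $\langle\xi,\zeta\rangle\ge q-c\epsilon^2$, and so
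$$\|\xi-\zeta\|^2=\|\xi+\zeta\|^2-4\langle\xi,\zeta\rangle\le-q+c\epsilon^2.$$
Thus $q\le c\epsilon^2$, and both $\xi-\zeta\approx0$ and $\xi+\zeta\approx0$. This proves the first two claims. The third follows from (4). ∎

For an answer $o$, put $P_o=\sum_iP_{(o,i)}$ and $Q_o=\sum_iQ_{(o,i)}$. Let $C_\sigma$ be the cell of the anchor of player $\sigma$.

**Step 1: The questions of one player.** Let $C\ne C_\sigma$ be a question cell of player $\sigma$. Take $u=(o,i)\in C_\sigma$ and $v=(o',j)\in C$. Applying (4) to the link cell with indices $\sigma,i,j$ gives $f\approx g_{\ell^-}+g_{\ell^+}$.

Since $\ell^-$ conflicts with $u$ and $\ell^+$ conflicts with $v$, we get $P_ufQ_v\approx0$ and $P_vfQ_u\approx0$. Summing over $u,v$ and applying Lemma 12 gives
$$P_Cf\approx P_{C_\sigma}f,\qquad fQ_C\approx fQ_{C_\sigma}.\tag{5}$$

**Step 2: The game.** Put $h=P_{C_1}fQ_{C_2}$. By (5), $h\approx P_CfQ_{C'}$ for all question cells $C$ of player 1 and $C'$ of player 2. Consequently,
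$$h-\sum_{o\in O}P_oh\approx0,\qquad h-\sum_{o'\in O'}hQ_{o'}\approx0,\qquad P_ohQ_{o'}\approx0.\tag{6}$$
The first two relations hold for all questions $O$ of player 1 and $O'$ of player 2 in $\Gamma$. The third holds for all losing pairs.

Regard the sum of the norms of the left sides of (6) as a function of $h$ and the projections. Restrict it to $\|h\|=1$ and to projections on $\mathbb R^{d|W|}$ that are mutually orthogonal within each question. This domain is compact, and the function is continuous.

The function has no zero. At a zero we could add $I-\sum_{o\in O}P_o$ to one projection of each question $O$, and do the same for $Q$. This changes no product $P_ohQ_{o'}$, so it would give a perfect strategy.

The function therefore has a positive minimum that depends only on $\Gamma$ and $d$. By homogeneity in $h$, (6) implies $P_{C_1}fQ_{C_2}\approx0$. Symmetry gives $P_{C_2}fQ_{C_1}\approx0$.

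Put $f_1=P_{C_1}f$ and $f_2=fQ_{C_1}$. Lemma 12 and (5) now give $f\approx f_1+f_2$, and $f_1\approx P_Cf$ for every question cell $C$ of *either* player. For every question $O$ and answer $o$, it follows that
$$\sum_{o\in O}P_of_1\approx f_1,\qquad P_of_1\approx P_of.\tag{7}$$

**Step 3: The edge.** We use (7) and the conflicts (3). First let $y=f_1Q_a$.

- The conflicts of $a$ give $P_{r_3}y\approx P_{s_3}y\approx P_{t_2}y\approx0$.
- Hence $y\approx P_{t_1}y$, which gives $P_{r_2}y\approx P_{s_2}y\approx0$.
- Hence $y\approx P_{r_1}y$ and $y\approx P_{s_1}y$, so $y\approx P_{r_1}P_{s_1}y=0$.

Thus $f_1Q_a\approx0$, and symmetry gives $P_af_2\approx0$. Next let $y=f_1Q_b$.

- The conflicts of $b$ give $P_{r_1}y\approx P_{r_3}y\approx0$.
- Hence $y\approx P_{r_2}y$, which gives $P_{t_1}y\approx0$.
- Hence $y\approx P_{t_2}y$, so $P_ay\approx0$.

Since $f\approx f_1+f_2$, we conclude that $P_afQ_a\approx0$ and $P_afQ_b\approx0$.

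Suppose that $\epsilon$ is small enough to force $\|P_afQ_a\|\le1$. By Lemma 11 and the identity in (1), every eigenvalue $\lambda$ of $(\Theta'_{aa})^{-1}\Theta_{aa}$ satisfies $\lambda+\lambda^{-1}\le3$. Thus $\Theta_{aa}\preceq3\Theta'_{aa}$. If $\Theta_{ab}=0$, Lemma 11 gives
$$\rho_{ab}(\Theta')\le\sqrt3\,\|P_afQ_b\|\le c\epsilon.$$
This proves (2). ∎

## Appendix E. Proof of Theorem 7, Part 2

Fix a perfect strategy $\psi,(M_o)$. Assign $a$ to player 1, $b$ to player 2, and every other vertex of $W$ to the player of its cell. Write $[z]$ for the orthogonal projection onto the line through $z$.

**Step 1: Auxiliary vectors.** Assign vectors to the added labels as follows.

| Labels | Vectors $z_o$ |
|---|---|
| $r_1,r_2,r_3$ | $(1,0,0),\ (0,1,1),\ (0,1,-1)$ |
| $s_1,s_2,s_3$ | $(0,1,0),\ (1,0,1),\ (1,0,-1)$ |
| $a$ | $(1,1,1)$ |
| $t_1,t_2$ | $(1,0),\ (0,1)$ |
| $b$ | $(2,1)$ |

Let $\eta$ be the $3\times2$ matrix with columns $(1,1,-1)$ and $(-2,-1,3)$, so that $\eta z_b=(0,1,1)$. Each added question receives an orthogonal basis. The pairs $r_1s_1$, $ar_3$ and $as_3$ receive orthogonal vectors. The other five pairs in (3), ordered with player 1 first, satisfy $z_o^\top\eta z_{o'}=0$. Finally, $z_a^\top\eta z_b=2$.

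View $\mathbb R^9$ as the space of $3\times3$ arrays. Let $\tau$ be the all-ones array, $\mu_i$ the indicator of row $i$, and $\nu_j$ the indicator of column $j$. Put $\chi^\pm_{ij}=2\tau\pm3(\mu_i-\nu_j)$. Direct calculation gives
$$\chi^-_{ij}\perp\mu_i,\qquad\chi^+_{ij}\perp\nu_j,\qquad\chi^-_{ij}\perp\chi^+_{ij},\qquad\tau=\sum_i\mu_i=\sum_j\nu_j=\tfrac14(\chi^-_{ij}+\chi^+_{ij}).$$

**Step 2: Projections.** Let
$$\mathcal H_1=\mathbb R^{m_1}\otimes\mathbb R^3\otimes\mathbb R^9,\qquad\mathcal H_2=\mathbb R^{m_2}\otimes\mathbb R^2\otimes\mathbb R^9.$$
Let $\phi:\mathcal H_2\to\mathcal H_1$ be $\psi\otimes\eta\otimes\tau\tau^\top$, scaled to have operator norm $1/2$. Put $N_o=M_o\otimes I$ for an answer of $\Gamma$, and $N_o=I\otimes[z_o]$ for an added label. Each vertex of player $\sigma$ receives a projection on $\mathcal H_\sigma$:

- $\Pi_{(o,i)}=N_o\otimes[\mu_i]$ if $o$ belongs to an anchor, and $\Pi_{(o,i)}=N_o\otimes[\nu_i]$ otherwise;
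- $\Pi_u=I\otimes I\otimes[\chi^\pm_{ij}]$ for $u=\ell^\pm_{\sigma ij}$;
- $\Pi_a=N_a\otimes I$ and $\Pi_b=N_b\otimes I$.

Step 1 and the definition of a perfect strategy give three properties.

1. If two vertices $u,v$ of the same player conflict, then $\Pi_u\Pi_v=0$.
2. If $u$ of player 1 conflicts with $v$ of player 2, then $\Pi_u\phi\Pi_v=0$.
3. A cell $C$ of player 1 satisfies $\sum_{u\in C}\Pi_u\phi=\phi$. A cell $C$ of player 2 satisfies $\sum_{u\in C}\phi\Pi_u=\phi$.

Since $\|\eta\|_{\rm op}\le\sqrt{17}$,
$$\theta:=\|\Pi_a\phi\Pi_b\|_{\rm op}=\frac{z_a^\top\eta z_b}{2|z_a||z_b|\|\eta\|_{\rm op}}\ge\frac1{\sqrt{255}}>\frac1{16}.$$
Choose unit vectors $e_a,e_b$ in the ranges of $\Pi_a,\Pi_b$ with $e_a^\top\phi e_b=\theta$.

**Step 3: Two Gaussian models on $F$.** Let $x_a$ and $x_b$ be scalars. Let every other vertex $u$ of player $\sigma$ carry $x_u\in\mathcal H_\sigma$. Define
$$B_1x=x_ae_a+\sum_u\Pi_ux_u,\qquad B_2x=x_be_b+\sum_v\Pi_vx_v,$$
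where the sums run over the remaining vertices of player 1 and of player 2, respectively. For $0<\epsilon\le1/2$, define $K^\pm$ by
$$x^\top K^\pm x=\epsilon|x|^2+|B_1x|^2+|B_2x|^2\pm2\langle B_1x,\phi B_2x\rangle+\theta(x_a-x_b)^2.$$
These matrices are positive definite, because
$$x^\top K^\pm x\ge\epsilon|x|^2+\tfrac12|B_1x|^2+\tfrac12|B_2x|^2.\tag{8}$$
They respect $F$ by properties 1 and 2. Moreover, $K^+_{ab}=0$ and
$$\rho_{ab}(K^-)=\frac{2\theta}{1+\theta+\epsilon}\ge\theta>\frac1{16}.$$

**Step 4: Omitting a cell hides the difference.** Let $C$ be a cell of player 1. Define an invertible linear map $T$ by
$$(Tx)_u=x_u+2\Pi_u\phi B_2x\quad(u\in C),\qquad(Tx)_u=x_u\quad(u\notin C).$$
By property 3, $B_1Tx=B_1x+2\phi B_2x$. Also $B_2Tx=B_2x$ and $|Tx-x|\le|B_2x|$. Expanding the quadratic form gives
$$(Tx)^\top K^-(Tx)-x^\top K^+x=\epsilon(|Tx|^2-|x|^2).$$
By (8), the absolute value of the right side is at most
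$$2\epsilon|x||B_2x|+\epsilon|B_2x|^2\le(\sqrt{2\epsilon}+2\epsilon)\,x^\top K^+x.$$
If $X$ has precision $K^-$, then $T^{-1}X$ has precision $T^\top K^-T$ and agrees with $X$ outside $C$. Therefore
$$\Delta_{W\setminus C}(K^+,K^-)\le\Delta_W(K^+,T^\top K^-T)\longrightarrow0\qquad\text{as }\epsilon\to0.$$
For a cell of player 2, exchange $B_1$ and $B_2$ and replace $\phi$ by $\phi^\top$.

**Step 5: Transfer to $H$.** Apply Lemma 9 with the sets $D_u$ of Algorithm 1, together with $D_a=\{a\}$ and $D_b=\{b\}$. Adjacent vertices of $F$ give touching sets, and $I(A_C)=W\setminus C$.

Choosing $L$ large for each $\epsilon$ shows that the infimum in (2) is zero for $\kappa=1/16$ and a fixed $d$. Proposition 3 completes the proof. ∎

## Appendix F. Proof of Corollary 8

Take a 3-CNF formula with at least three variables. Player 2 is asked for the value of one variable. Player 1 is given a set of three variables and must assign them values that violate no clause. If some triple has no such assignment, the formula is unsatisfiable and we output a fixed resolved instance. A pair of answers is losing if the answers disagree. A satisfying assignment gives a perfect strategy with $m_1=m_2=1$.

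Conversely, take any perfect strategy. For a triple containing the variable $x$, let $N_{x,c}$ be the sum of player 1's projections over the answers with $x=c$. Let $M_{x,c}$ be player 2's projection for that value. The losing pairs give
$$N_{x,c}\psi=N_{x,c}\psi M_{x,c}=\psi M_{x,c}.$$
Thus a product $\psi\prod_xM_{x,c_x}$ equals $(\prod_xN_{x,c_x})\psi$, where each $N$ can be taken from any triple containing its variable. Two consecutive factors can be taken from the same triple, and then they commute. The product therefore does not depend on the order of the variables.

These products sum to $\psi\ne0$, so one of them is nonzero. Placing any three variables first shows that their values form an allowed answer. This assignment satisfies the formula.

Now construct $F$ from the game. Replace each vertex other than $a,b$ by a clique of 27 scalar vertices with the inherited adjacencies, and expand the windows $W\setminus C$ accordingly. This takes polynomial time.

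If the formula is satisfiable, Steps 1–4 of Appendix E use at most 27 coordinates per vertex and one coordinate at each of $a$ and $b$. They show that $ab$ is not resolved in dimension one. If it is unsatisfiable, every scalar model on the expanded graph is, after padding, a member of $\mathcal M_{27}(F)$. Appendix D then shows that $ab$ is resolved. ∎
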